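# Deconvolution of repeated measurements when only one tail of the signal is light

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $X\in\mathbb R^d$ is measured $p\ge2$ times with independent errors of unknown distribution. Capitao-Miniconi, Gassiat and Lehéricy estimate its density, whatever the zeros of the characteristic functions, when the Laplace transform of $X$ has finite order $\rho$ in all directions. We ask what happens when this bound holds on one side only, the other tail having just a moment of order $q>1$. For smoothness $\beta$, the minimax squared $L_2$ risk is of order $(\log n)^{-2\beta/(\rho_*+1)}$, where $\rho_*=\max\{\rho,1+(2\beta+d)/(2q)\}$. For nonnegative real signals, we obtain the asymptotic Wasserstein risk, with a constant that is exact for a dense family of band-limited and supersmooth noises. One estimator attains it without any knowledge of the noise. With Gaussian noise, nonnegativity alone improves the minimax rate from $(\log n)^{-1/2}$ to $(\log n)^{-3/4}$.

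## 1 Introduction

In deconvolution, the distribution of a signal $X$ has to be recovered from observations blurred by an independent additive noise. When the noise distribution is known and its characteristic function does not vanish, the decay of that function governs the rates [Fan91]. For Gaussian noise and the Wasserstein loss, the minimax rate is $(\log n)^{-1/2}$ under moment conditions [DM13], and $\log\log n/\log n$ for bounded signals [WY20].

Repeated measurements of each signal can replace knowledge of the noise. Kotlarski's identity [Kot67] underlies the estimators of [LV98] and [CK15], which need nonvanishing characteristic functions. Identifiability in the presence of zeros is studied in [EW12]. Building on [Mei07] and [GLL22], the paper [CGL24] allows arbitrary zeros, provided that
$$\mathbb E\exp(\lambda^\top X)\le a\exp(b\|\lambda\|^\rho)\qquad\text{for all }\lambda\in\mathbb R^d. \tag{1}$$
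It obtains the rate $(\log\log n/\log n)^{2\beta/\rho}$ and shows that it is optimal for $\rho=1$.

Condition (1) excludes the usual models for incomes, bids or durations, and even the Gamma signal simulated in [CGL24]. These signals fail (1) on one side only. This leads to our question: *what does it cost to keep only half of condition (1)?* The method of [CGL24] rests on a Taylor expansion at the origin, which no longer exists. Our contributions are the following.

- We check that half of (1) suffices for identifiability (Theorem 1).
- We determine the minimax rate for the density, for every $\rho\ge1$ and in every dimension (Theorems 2 and 3). In the exponent, the missing half costs exactly one unit of $\rho$, until the heavy tail takes over at an explicit threshold.
- For nonnegative real signals, we bound the Wasserstein risk by
$$\frac{\frac\pi2\,\mathbb E\sqrt X+o(1)}{\sqrt{\kappa_n}},$$
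where $\kappa_n$ is an explicit logarithmic integral of the characteristic functions of the noise (Theorem 4). The estimator does not depend on the noise.
- We show that this rate cannot be improved when the noise is known. Neither can the constant, after an arbitrarily small contamination of the noise (Theorem 5).

Section 6 lists what remains open, and Section 7 contains the proofs.

## 2 Setting and identifiability theorem

Fix $p\ge2$. We observe $n$ independent copies of $Y=(Y^{(1)},\dots,Y^{(p)})$, where
$$Y^{(j)}=X+\varepsilon^{(j)}\in\mathbb R^d .$$
We write $\mathcal F[\sigma](t)=\int e^{it^\top x}d\sigma(x)$. The signal has law $\mu$ and characteristic function $\Phi_\mu=\mathcal F[\mu]$. The error $\varepsilon^{(j)}$ has law $\mathbb Q_j$ and characteristic function $\phi_j$, and $\mathbb Q=\bigotimes_j\mathbb Q_j$. We make two assumptions.

**(H1)** The variables $X,\varepsilon^{(1)},\dots,\varepsilon^{(p)}$ are independent.

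**(H2⁻)** For some $\rho\ge1$ and $S\ge1$, one has $\mathbb E\exp(-\lambda^\top X)\le S\exp(S\|\lambda\|^\rho)$ for all $\lambda\in[0,\infty)^d$.

Signals with nonnegative coordinates satisfy (H2⁻) with $\rho=1$, and sub-Gaussian left tails give $\rho=2$. The right tails are free. Let $\mathbb H$ be the open upper half-plane. Under (H2⁻), $\Phi_\mu$ extends continuously to $\overline{\mathbb H}^d$ and is holomorphic on $\mathbb H$ in each variable.

**Theorem 1.** *Suppose that $(\mu,\mathbb Q)$ and $(\tilde\mu,\tilde{\mathbb Q})$ satisfy (H1) and (H2⁻) and give the same law to $Y$. Then, for some $c\in\mathbb R^d$, $\tilde\mu$ is the translate of $\mu$ by $c$, and each $\tilde{\mathbb Q}_j$ is the translate of $\mathbb Q_j$ by $-c$.*

This answers the question on heavier tails raised in [CGL24], but it is the easy part. The proof combines the local identity of that paper with the classical uniqueness property of characteristic functions that are boundary values of analytic functions. That property goes back to Marcinkiewicz, see [Luk70].

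## 3 Estimation procedure

In the rest of the paper, $\mathbb E\|\varepsilon\|^2<\infty$, and we fix the translation by $\mathbb E\varepsilon^{(1)}=0$. For $q>1$ and $\beta>0$, we consider two classes of signals.

- The class $\Psi^-(\rho,q,\beta,S)$ consists of the laws satisfying (H2⁻) with constants $(\rho,S)$, together with
$$\mathbb E\|X\|^q\le S,\qquad \int|\Phi_\mu(t)|^2(1+\|t\|^2)^\beta dt\le S.$$
We equip it with the $L_2$ distance between densities.
- For $d=1$, the class $\mathcal P^+(q,S)$ consists of all laws on $[0,\infty)$ with $\mathbb EX^q\le S$. We equip it with $W_1(\mu,\tilde\mu)=\|F_\mu-F_{\tilde\mu}\|_1$, where $F_\mu$ is the distribution function.

Let $\mathcal P$ be either class. Let $\psi_n$ and $\psi_{n,j}$ be the empirical characteristic functions of $Y$ and $Y^{(j)}$. We use the contrast of [CGL24], in supremum norm and on a large window:
$$M_n(\tilde\mu)=\sup_{|t|_\infty\le n}\Big|\Phi_{\tilde\mu}\Big(\sum_jt_j\Big)\prod_j\psi_{n,j}(t_j)-\psi_n(t)\prod_j\Phi_{\tilde\mu}(t_j)\Big|,\qquad t=(t_1,\dots,t_p).$$
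Put $\delta_n=n^{-1/2}\log n$, $\bar q=\min(q,2)$ and $\gamma=(\bar q-1)/(2\bar q)$. With $\bar Y^{(1)}$ the sample mean of the first measurement, let
$$\mathcal C_n=\Big\{\tilde\mu\in\mathcal P:\ M_n(\tilde\mu)<(p+2)\delta_n,\ \Big\|\int x\,d\tilde\mu-\bar Y^{(1)}\Big\|<n^{-\gamma}\Big\}.$$

The estimator $\hat\mu_n$ minimizes, up to $1/n$, the largest distance to a point of $\mathcal C_n$. For the first class, we minimize over laws with a square integrable density and write $\hat f_n$ for the density of $\hat\mu_n$. For the second, we minimize over laws with a finite mean. If $\mathcal C_n$ is empty, we take a fixed element of $\mathcal P$.

The set $\mathcal C_n$ is open in the separable space $\mathcal P$. All extrema can therefore be taken over countable sets, and $\hat\mu_n$ can be chosen measurable. Taking the center of the set of compatible parameters is the principle of optimal recovery [Don94]. Confidence sets based on Kotlarski's identity appear in [KSU21].

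## 4 Rates of convergence

For $\nu,V>0$ and $c_\nu\in(0,1)$, let $\mathcal Q(\nu,c_\nu,V)$ be the set of noise laws as above such that $\mathbb E\|\varepsilon\|^2\le V$ and $|\phi_j|\ge c_\nu$ on $[-\nu,\nu]^d$ for all $j$. Every noise under consideration belongs to such a set.

For $\mu,\tilde\mu\in\mathcal P$, write $\Phi=\Phi_\mu$, $\tilde\Phi=\Phi_{\tilde\mu}$, $\Delta=\tilde\Phi-\Phi$ and
$$G(t)=\tilde\Phi\Big(\sum_jt_j\Big)\prod_j\Phi(t_j)-\Phi\Big(\sum_jt_j\Big)\prod_j\tilde\Phi(t_j).$$
Let $\mathcal N_n(\mu)$ be the deterministic set of all $\tilde\mu\in\mathcal P$ such that
$$\sup_{|t|_\infty\le n}|G(t)|\prod_j|\phi_j(t_j)|\le(2p+3)\delta_n,\qquad\Big\|\int x\,d(\tilde\mu-\mu)\Big\|\le2n^{-\gamma}. \tag{2}$$

**Proposition 1.** *There are $\nu_0,c_0>0$ such that the following holds for $n$ large, uniformly in $\mu\in\mathcal P$ and $\mathbb Q\in\mathcal Q(\nu,c_\nu,V)$.*

*(a) With probability at least $1-n^{-c_0}$, one has $\mu\in\mathcal C_n\subset\mathcal N_n(\mu)$.*

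*(b) For every $\tilde\mu\in\mathcal N_n(\mu)$, one has $|\Delta|\le n^{-c_0}$ on $[-\nu_0,\nu_0]^d$.*

The loss of $\hat\mu_n$ never exceeds $2\operatorname{diam}\mathcal P+1$. On the event in (a), it is at most $1/n$ plus the radius of any ball containing $\mathcal N_n(\mu)$. The upper bounds thus reduce to finding such balls.

### 4.1 Upper bound

Set
$$\alpha=\frac{2\beta+d}{2q},\qquad\rho_*=\max(\rho,1+\alpha),$$
and let $f$ denote the density of $\mu$.

**Theorem 2.** *There is a constant $C$ such that, for $n$ large,*
$$\sup_{\mu\in\Psi^-(\rho,q,\beta,S)}\ \sup_{\mathbb Q\in\mathcal Q(\nu,c_\nu,V)}\mathbb E\|\hat f_n-f\|_2^2\le C(\log n)^{-2\beta/(\rho_*+1)}.$$

When $\rho\ge1+\alpha$, the exponent $2\beta/\rho$ of [CGL24] becomes $2\beta/(\rho+1)$. For nonnegative signals with Pareto tails, the exponent is $2\beta/(2+\alpha)$. This is a faster rate than the one obtained under (1) with $\rho\ge2+\alpha$, although such signals have all exponential moments.

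A finite left endpoint is also exploited in [DM11], where the noise is known and its characteristic function has isolated zeros. Here the noise is unknown, and its characteristic function may vanish outside a bounded set.

### 4.2 Lower bound

**Theorem 3.** *Let $\rho\ge1$, $q>1$ and $\beta>0$, and let $\mathbb Q$ be a noise for which every $\phi_j$ has compact support. For $S$ large enough,*
$$\liminf_{n\to\infty}\ (\log n)^{2\beta/(\rho_*+1)}\inf_{\hat f}\sup_{\mu\in\Psi^-(\rho,q,\beta,S)}\mathbb E\|\hat f-f\|_2^2>0,$$
*where the estimators may depend on $\mathbb Q$.*

Each set $\mathcal Q(\nu,c_\nu,V)$ contains such a noise: take independent coordinates with density proportional to $(\sin(cx)/x)^4$, with $c$ large. The rate of Theorem 2 is therefore minimax.

## 5 Adaptivity to the unknown noise

We now take $d=1$ and $\mathcal P=\mathcal P^+(q,S)$, and study the risk for a fixed noise. Define
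$$\tau(s)=\sup_{t_1+\dots+t_p=s}\prod_j|\phi_j(t_j)|,\qquad\kappa_n=\frac1{2\pi}\int_{\mathbb R}\log_+\big(n\,\tau(s)^2\big)\,ds.$$
The open set $E=\{\tau>0\}$ is the Minkowski sum of the sets $\{\phi_j\neq0\}$. We write $|E|$ for its Lebesgue measure and consider two types of noise.

**(A)** The set $E$ is bounded and its boundary has measure zero.

**(B)** There are $r>1$ and $b_1,\dots,b_p>0$ such that $\log|\phi_j(t)|\sim-b_j|t|^r$ as $|t|\to\infty$.

In case (B), the minimum of $\sum_j b_j|t_j|^r$ under $\sum_j t_j=s$ is $\bar b|s|^r$, where $\bar b=(\sum_jb_j^{-1/(r-1)})^{1-r}$. Hence $\log\tau(s)\sim-\bar b|s|^r$. Dominated convergence gives
$$\kappa_n\sim\frac{|E|\log n}{2\pi}\ \text{ in case (A)},\qquad\kappa_n\sim\frac{2r\,\bar b^{-1/r}}{\pi(r+1)}\Big(\frac{\log n}2\Big)^{1+1/r}\ \text{ in case (B)}. \tag{3}$$

**Theorem 4.** *For a noise of type (A) or (B), uniformly in $\mu\in\mathcal P^+(q,S)$,*
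$$\sqrt{\kappa_n}\ \mathbb E\,W_1(\hat\mu_n,\mu)\le\frac\pi2\int\sqrt x\,d\mu(x)+o(1).$$
*For an arbitrary noise, the same bound holds with $\ell\log n/(2\pi)$ in place of $\kappa_n$, for every finite $\ell\in(0,|E|]$.*

To state the main step of the proof, put $N=\frac12\log n$. In case (B), set $\Lambda=N^{1/r}$ and $\omega(s)=(1-\bar b|s|^r)_+$. In case (A), and for the last assertion of the theorem, set $\Lambda=1$ and $\omega=\mathbf 1_E$. Then $\Lambda=o(N)$, and (3) reads $\kappa_n\sim\pi^{-1}N\Lambda\int\omega$.

**Proposition 2.** *Let $0<\ell<\int\omega$ and $\kappa=\ell N\Lambda/\pi$. There is $C_1>0$ such that, for $n$ large, all $\mu\in\mathcal P^+(q,S)$, all $\tilde\mu\in\mathcal N_n(\mu)$ and all $z\in\mathbb H$,*
$$|\Delta(z)|\le2\exp\Big(-\frac{\operatorname{Im}z}{|z|^2/\kappa+C_1|z|/N}\Big).$$

Since the noise is unknown, (2) does not directly make $\Delta$ small on the components of $E$ away from the origin, or beyond the zeros of $\Phi$. Proposition 2 shows that these frequencies nevertheless count in full.

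The proposition also explains the form of Theorem 4. An oscillation of frequency $u$ located at $x$ contributes about $e^{-xy}$ to $\Delta(u+iy)$, so it is excluded when $xu^2<\kappa$. The resolution at $x$ is thus $\sqrt{x/\kappa_n}$.

For the converse, let $\mathcal R_n(\mathcal U,\mathbb Q)=\inf_{\hat\mu}\sup_{\mu\in\mathcal U}\mathbb E\,W_1(\hat\mu,\mu)$ be the minimax risk when $\mathbb Q$ is known. Let $\mathsf t(x)=\frac2\pi(1+x^2)^{-2}$, and for $0<\epsilon<1/2$ define the contaminated noise
$$\mathbb Q^\epsilon_j=(1-\epsilon)\mathbb Q_j+\epsilon\,\mathbb Q_j*\mathsf t .$$
Contamination multiplies $|\phi_j|$ by a factor in $[1-2\epsilon,1]$. It therefore preserves the type of the noise and the equivalents (3).

**Theorem 5.** *Let $\mathbb Q$ be of type (A) or (B), and let $\mathcal U$ be a nonempty open subset of $\mathcal P^+(q,S)$.*

*(i) One has $\liminf_n\sqrt{\kappa_n}\,\mathcal R_n(\mathcal U,\mathbb Q)>0$.*

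*(ii) If $\mathbb Q$ has moments of all orders, then for every $\epsilon\in(0,1/2)$,*
$$\lim_{n\to\infty}\sqrt{\kappa_n}\ \mathcal R_n(\mathcal U,\mathbb Q^\epsilon)=\frac\pi2\sup_{\mu\in\mathcal U}\int\sqrt x\,d\mu(x).$$

In the setting of (ii), not knowing the noise costs nothing, even in the constant and even locally around each signal.

For $\mathcal N(0,v)$ errors, $\kappa_n\sim\frac2{3\pi}\sqrt{p/v}\,(\log n)^{3/2}$, so the minimax rate is $(\log n)^{-3/4}$. When $v$ is known, the average of the repetitions is sufficient. Hence $(\log n)^{-3/4}$ is also the minimax rate for a nonnegative signal in ordinary Gaussian deconvolution. It lies strictly between the rates of [DM13] and [WY20]. More generally, in case (B) the whole-line rate $(\log n)^{-1/r}$ of [DM13] becomes $(\log n)^{-(r+1)/(2r)}$.

## 6 Discussion and perspectives

With one light tail, the observed frequencies lie on the boundary of the domain of analyticity. Harmonic measure then takes the place of Taylor expansion, and the whole spectrum of the noise enters the leading term of the risk. Three questions are left open.

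- Theorem 5 gives the rate for exactly Gaussian known noise, but its proof of the constant uses the tails created by contamination. Is the constant smaller without them?
- What is the exact Wasserstein risk when $\rho>1$ or $d>1$?
- Our estimator depends on the parameters of the signal class and is defined by an infinite-dimensional optimization. Is there a practical procedure with the same risk?

## 7 Proofs

Throughout, $N=\frac12\log n$ and $n$ is large. The positive constants $c,C$ do not depend on $n,\mu,\tilde\mu$. We write $O(N^{-\infty})$ for a quantity that is $O(N^{-k})$ for every $k$.

We repeatedly use the following fact [Ran95]. If $F$ is holomorphic and bounded, then $\log|F|$ is at most the integral of its boundary values against harmonic measure. We call this the Poisson inequality. For earlier uses of such inequalities in minimax theory, see [PSW17].

### 7.1 Proof of Theorem 1

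For $t_1,t_2$ near $0$, the law of $Y$ determines $\Phi(t_1+t_2)/(\Phi(t_1)\Phi(t_2))$. Thus $\log(\tilde\Phi/\Phi)$ is continuous and additive near $0$. By Hermitian symmetry, it equals $ic^\top t$ there for some $c\in\mathbb R^d$.

The function $\tilde\Phi(z)-e^{ic^\top z}\Phi(z)$ therefore vanishes on a real cube. Schwarz reflection, applied in one variable at a time, shows that it vanishes everywhere. The same argument shows that $\Phi$ does not vanish on any open subset of $\mathbb R^d$. From $\Phi\phi_j=\tilde\Phi\tilde\phi_j$ we get $\tilde\phi_j(t)=e^{-ic^\top t}\phi_j(t)$ on a dense set, hence everywhere. ∎

### 7.2 Proof of Proposition 1

(a) By Markov's inequality, $\psi_n$ is $n$-Lipschitz with probability $1-O(1/n)$. Hoeffding's inequality on a grid of mesh $n^{-2}$ then gives $\sup_{|t|_\infty\le n}|\psi_n-\mathbb E\psi_n|\le\delta_n$ with probability $1-O(1/n)$.

The inequality of von Bahr and Esseen [vBE65] gives $\mathbb E\|\bar Y^{(1)}-\mathbb EX\|^{\bar q}\le Cn^{1-\bar q}$. So $\|\bar Y^{(1)}-\mathbb EX\|<n^{-\gamma}$ with probability $1-O(n^{-(\bar q-1)/2})$.

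On these two events, the expression inside $M_n(\tilde\mu)$ differs from $G(t)\prod_j\phi_j(t_j)$ by at most $(p+1)\delta_n$. This proves (a).

(b) Choose $\nu_0\le\nu$ such that $|\Phi_\mu-1|\le1/2$ on $[-\nu_0,\nu_0]^d$ for all $\mu\in\mathcal P$. On this cube let $l=\log\tilde\Phi-\log\Phi$, with principal logarithms. The imaginary part of $l(t)-2l(t/2)$ lies in $[-\pi,\pi]$. Hence (2), at the point $(t/2,t/2,0,\dots,0)$, gives
$$|l(t)-2l(t/2)|\le C\delta_n.$$
The moment bound and (2) also give $|l(s)|\le C(n^{-\gamma}\|s\|+\|s\|^{\bar q})$. Iterating the first inequality $k$ times, as in [Hye41], we obtain
$$|l(t)|\le C\big(2^k\delta_n+n^{-\gamma}+2^{-k(\bar q-1)}\big).$$
Take $2^k$ of order $n^{1/4}$. ∎

### 7.3 Proof of Theorem 2

For $\eta\in(0,1]$, fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and is supported in $[-1-\eta,1+\eta]^d$. Put $\chi_R=\chi(\cdot/R)$ and $\mathbf 1=(1,\dots,1)$.

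**Lemma 1.** *Let $R,D,y>0$, and let $\sigma$ be a signed measure with $A=\int e^{-y\mathbf 1^\top x}d|\sigma|<\infty$. For all $k\ge1$ and $t\in\mathbb R^d$,*
$$|\mathcal F[\chi_R\sigma](t)|\le C_k\,e^{(1+\eta)dRy}\Big(\sup_{|u-t|_\infty\le D}|\mathcal F[\sigma](u+iy\mathbf 1)|+A(RD)^{-k}\Big),$$
*where $C_k$ depends only on $k$ and $\chi$.*

*Proof.* Writing $\chi_R\sigma=(\chi_Re^{y\mathbf 1^\top x})(e^{-y\mathbf 1^\top x}\sigma)$ gives
$$\mathcal F[\chi_R\sigma](t)=\frac{R^d}{(2\pi)^d}\int\mathcal F[\sigma](u+iy\mathbf 1)\,\mathcal F[\chi]\big(R(t-u-iy\mathbf 1)\big)\,du.$$
Use the bound $|\mathcal F[\chi](w)|\le C_k(1+\|w\|)^{-k-d}e^{(1+\eta)|\operatorname{Im}w|_1}$ and split the integral at $|u-t|_\infty=D$. ∎

Let $\tilde\mu\in\mathcal N_n(\mu)$. Set $T=c_2N^{1/(\rho_*+1)}$ and $R=T^\alpha$, where $c_2$ will be chosen small. Let $\Sigma=\{0<\operatorname{Im}z<T\}$. By (H2⁻), for $C_2=Sd^{(\rho-1)/2}$, the function
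$$\Delta_1(z)=\Delta(z)\exp\big(iC_2T^{\rho-1}\mathbf 1^\top z\big)$$
is bounded by $2S$ on $\Sigma^d$.

Fix $|u|_\infty\le2T$ and $0<y\le1$. On the real axis, the Poisson kernel of $\Sigma$ at $u_j+iy$ is
$$\frac1{2T}\,\frac{\sin(\pi y/T)}{\cosh(\pi(u_j-t)/T)-\cos(\pi y/T)}.$$
So $[-\nu_0,\nu_0]$ has harmonic measure at least $cy/T^2$.

Let $g_j$ map the unit disc conformally onto $\Sigma$, with $g_j(0)=u_j+iy$, in such a way that the preimage of $[-\nu_0,\nu_0]$ is an arc centered at $1$. These $d$ arcs are nested. On the shortest one, $|\Delta_1(g_1,\dots,g_d)|\le n^{-c_0}$ by Proposition 1. The Poisson inequality at the center of the disc yields
$$|\Delta(u+iy\mathbf 1)|\le2S\exp\big(-(cN/T^2-C_2T^{\rho-1})y\big).$$
We have $N/T^2=c_2^{-\rho_*-1}\max(T^{\rho-1},R)$. For $c_2$ small, the right side is therefore at most $2Se^{-3dRy}$.

Apply Lemma 1 to $\sigma=\tilde\mu-\mu$, with $\eta=1$, $D=T$ and $y=B\log N/R$ for a constant $B$. For $|t|_\infty\le T$, we get
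$$|\mathcal F[\chi_R\sigma](t)|\le C_k\big(N^{-dB}+N^{2dB}(RT)^{-k}\big).$$
Choosing $B$ and then $k$ large makes this smaller than $R^{-q}$. The measure $(1-\chi_R)\sigma$ has total variation at most $2SR^{-q}$, so $|\Delta|\le CR^{-q}$ on $[-T,T]^d$. By Plancherel's formula, the density $\tilde f$ of $\tilde\mu$ satisfies
$$\|\tilde f-f\|_2^2\le CT^dR^{-2q}+CT^{-2\beta}\le CT^{-2\beta}.$$
Proposition 1(a) concludes the proof. ∎

### 7.4 Proof of Theorem 3

Call a sequence of Schwartz functions *moderate* if each Schwartz seminorm is bounded by a power of $N$, and *negligible* if each seminorm is $O(N^{-\infty})$. Both properties are preserved by the Fourier transform. They are also preserved under multiplication by functions each of whose derivatives is bounded by a power of $N$.

Fix a smooth density $u_0$ supported in $[0,1]$, and put $\chi_+(x)=\int_{-\infty}^xu_0$.

The next lemma hides an oscillation from the observed frequencies while keeping it on the half-line. Its multiplier is a smooth version of Carleman's quenching function [Car26].

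**Lemma 2.** *Fix $\eta>0$ and a nonzero, even, nonnegative $\omega_1\in C_c^\infty(\mathbb R)$. Let $\Lambda\ge1$, $\lambda$ and $x_0$ depend on $n$, and put $\kappa=\pi^{-1}N\Lambda\int\omega_1$. Assume that*
$$\Lambda=o(\lambda),\qquad\lambda\le N,\qquad\lambda x_0\ge N^c,\qquad x_0\lambda^2\ge(1+2\eta)\kappa.$$
*Let $H$ be real, moderate and supported in $[x_0,\infty)$. Assume that $(1-\zeta(\cdot/\lambda))\mathcal F[H]$ is negligible for some fixed real even $\zeta\in C_c^\infty(\mathbb R)$ vanishing on $[-1,1]$.*

*Then there is a real $\tilde H$, supported in $[0,\infty)$ and with integral zero, such that $\tilde H-H$ is negligible and $e^{N\omega_1(\cdot/\Lambda)}\mathcal F[\tilde H]$ is moderate.*

*Proof.* Define
$$U(t)=\frac1\pi\int_0^\infty\mathcal F[\omega_1](x)e^{itx}dx,\qquad\Omega(t)=e^{-NU(t/\Lambda)}.$$
All derivatives of $U$ are bounded, and $\operatorname{Re}U=\omega_1$. Hence $|\Omega|\le1$, and each derivative of $\Omega$ is bounded by a power of $N$. Expanding the exponential shows that $\Omega$ is the Fourier transform of a finite real measure on $[0,\infty)$.

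For $|t|\ge\lambda$, we have $\Omega(t)=e^{-i\theta(t)}$, where
$$\theta(t)=\frac{N\Lambda}\pi\int\frac{\omega_1(s)}{t-\Lambda s}\,ds,\qquad\theta'(t)=-(1+o(1))\frac\kappa{t^2},\qquad\theta^{(j)}(t)=O\Big(\frac\kappa{|t|^{j+1}}\Big).$$
Define a real moderate function $\Gamma_0$ by $\mathcal F[\Gamma_0]=e^{i\theta}\zeta(\cdot/\lambda)\mathcal F[H]$. Then $\Gamma_0(x)=\int H(x')\mathcal K(x'-x)\,dx'$, where
$$\mathcal K(s)=\frac\lambda{2\pi}\int\zeta(v)\exp\big(i\lambda sv+i\theta(\lambda v)\big)\,dv.$$

Let $s\ge x_0/(1+\eta)$, so that $\kappa/(\lambda^2s)\le(1+\eta)/(1+2\eta)<1$. On the support of $\zeta$, the function $v\mapsto v+\theta(\lambda v)/(\lambda s)$ then has first derivative bounded below by a positive constant, and all its derivatives are uniformly bounded. Repeated integration by parts gives
$$|\mathcal K^{(j)}(s)|\le C_{j,k}\,\lambda^{j+1}(\lambda s)^{-k}.$$
Put $x_1=\eta x_0/(1+\eta)$. For $x\le x_1$, it follows that
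$$|\Gamma_0^{(j)}(x)|\le C_{j,k}\|H\|_1\lambda^{j+1}(\lambda x_0+\lambda|x|)^{-k}.$$
Since $x_1\ge c/N$, the function $\Gamma_1=(1-\chi_+(\cdot/x_1))\Gamma_0$ is negligible.

Let $\Gamma=\Gamma_0-\Gamma_1+(\int\Gamma_1)u_0$. It is supported in $[0,\infty)$, has integral zero, and differs from $\Gamma_0$ by a negligible function. Define $\tilde H$ by $\mathcal F[\tilde H]=\Omega\,\mathcal F[\Gamma]$. All the assertions follow, because $\Omega\,\mathcal F[\Gamma_0]=\zeta(\cdot/\lambda)\mathcal F[H]$. ∎

We now use Le Cam's two-point method. Choose $\nu_1\ge2$ such that $\prod_j\phi_j(t_j)=0$ whenever the first coordinate of $\sum_jt_j$ lies outside $[-\nu_1/2,\nu_1/2]$. Let $\psi$ be a Schwartz function whose Fourier transform equals $1$ on that interval and is supported in $[-\nu_1,\nu_1]$.

Suppose that two densities satisfy $f_+-f_-=h(x_1)g(x_2,\dots,x_d)$. Comparing Fourier transforms shows that the difference of the two laws of $Y$ is unchanged when $h$ is replaced by $h*\psi$. Their total variation distance is therefore at most $\|h*\psi\|_1\|g\|_1$. It suffices to find $f_\pm$ in the class for which this bound is $o(1/n)$ and $\|f_+-f_-\|_2^2\ge cN^{-2\beta/(\rho_*+1)}$.

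**The case $\rho\le1+\alpha$.** Take $\Lambda=\eta=1$, and $\omega_1$ equal to $4$ on $[-\nu_1,\nu_1]$. Define $\lambda$ and $x_0$ by $\lambda^{2+\alpha}=3\kappa$ and $x_0=\lambda^\alpha$.

Let $w(v)=(1+v^2)^{-q-1}$. Choose a nonzero real Schwartz function $h_0$ with $|h_0|\le w$ and with Fourier transform supported in $\{2\le|t|\le3\}$. Put
$$H(x)=\chi_+(x/x_0-1)\,h_0(\lambda(x-3x_0)),\qquad W(x)=\chi_+(x/x_0-1)\,w(\lambda(x-3x_0)).$$
The function $H$ differs negligibly from $h_0(\lambda(\cdot-3x_0))$, so Lemma 2 applies.

Let $g_0$ be a smooth density supported in $[-1,\infty)$ and equal to a positive multiple of $(1+x)^{-q-2}$ on $[0,\infty)$. Define
$$f_\pm(x)=(1-m_n)\prod_{j=1}^dg_0(x_j)+\lambda^{d/2-\beta}(W\pm\tilde H)(x_1)\prod_{j=2}^du_0(\lambda x_j),$$
where $m_n$ is the integral of the second term. Then $m_n=O(\lambda^{-d/2-\beta})=O(x_0^{-q})$. These functions belong to the class for $S$ large:

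- They are nonnegative, since $W\pm H\ge0$ and the first term dominates the negligible remainder on $[0,\infty)^d$.
- They are supported in $[-1,\infty)^d$, which gives (H2⁻).
- Their moments of order $q$ are $O(1+x_0^q\lambda^{-d/2-\beta})=O(1)$.
- Their Sobolev norms of order $\beta$ are bounded, by scaling.

Moreover, $\|f_+-f_-\|_2^2\ge c\lambda^{-2\beta}$ and $\|\tilde H*\psi\|_1\le N^Ce^{-4N}=N^Cn^{-2}$. This settles the first case.

**The case $\rho>1+\alpha$.** For every $\rho>1$, there is a nonzero entire function $A$ such that
$$|A(v+iy)|\le C\exp(-c|v|^\rho+C|y|^\rho)\qquad(v,y\in\mathbb R).$$
This is the nontriviality of the space $S^{1-1/\rho}_{1/\rho}$, see [GS68, Chapter IV, §§2 and 8].

Define $\lambda$ by $N=\epsilon\lambda^{\rho+1}$, with $\epsilon$ a small constant. Fix an integer $m>\rho$, and for $\operatorname{Im}z\ge-1$ put
$$U_0(z)=\frac{20\,i\nu_1}{z+i\nu_1},\qquad\Theta(z)=U_0(z)\Big(\frac{1-z/\lambda}{1-iz/\lambda}\Big)^m.$$
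We have $\operatorname{Re}U_0\ge0$ on this half-plane, and $\operatorname{Re}U_0\ge10$ on $[-\nu_1,\nu_1]$. The last factor of $\Theta$ differs from $1$ by at most $C|z|/\lambda$, so $|\Theta-U_0|\le C/\lambda$. Also, $|\Theta(\lambda+z)|\le C\lambda^{-1}(|z|/\lambda)^m$ for $|z|\le\lambda/2$. Consequently,
$$-N\operatorname{Re}\Theta(\lambda+z)\le C\epsilon|z|^\rho\qquad(\operatorname{Im}z\ge-1),$$
and $N\Theta(\lambda+z)\to0$ for each fixed $z$.

Define $a_n$ by $\mathcal F[a_n](z)=A(z)e^{-N\Theta(\lambda+z)}$. For $\epsilon$ small, this function satisfies on $\operatorname{Im}z\ge-1$ a bound of the same form as $A$, uniformly in $n$. Dominated convergence gives $a_n\to\mathcal F^{-1}[A]\ne0$ in $L_2$. Shifting the contour in the inversion formula gives, for some constant $C_3$,
$$|a_n^{(j)}(x)|\le C_jw_1(x),\qquad w_1(x)=\inf_{y\ge-1}\exp(xy+C_3|y|^\rho).$$

The function $w_1$ is positive and log-concave, with mode $0$. Convolving it with an even smooth bump and normalizing gives a smooth density $g_1\ge cw_1$, which lies in every Sobolev space and has exponential tails. Taking $y=s+1$ in the infimum for $x<0$ shows that $\int e^{-sx}g_1(x)dx\le Ce^{Cs^\rho}$ for $s\ge0$. Set
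$$h(x)=\lambda^{-1}\frac d{dx}\operatorname{Re}\big(a_n(x)e^{-i\lambda x}\big),\qquad f_\pm(x)=(g_1\pm\lambda^{-\beta}h)(x_1)\prod_{j=2}^dg_1(x_j).$$
Then $\int h=0$, $|h|\le Cg_1$ and $\|h\|_2\ge c$, and the Sobolev norm of order $\beta$ of $h$ is $O(\lambda^\beta)$. So $f_\pm$ belong to the class for $S$ large, and $\|f_+-f_-\|_2^2\ge c\lambda^{-2\beta}$.

Finally, $a_n(x)e^{-i\lambda x}$ has Fourier transform $A(t-\lambda)e^{-N\Theta(t)}$, which is $O(e^{-8N})=O(n^{-4})$ on $[-\nu_1,\nu_1]$. Thus $|h*\psi(x)|\le C\min(n^{-4},x^{-2})$, and $\|h*\psi\|_1\le Cn^{-2}$. ∎

### 7.5 Proof of Proposition 2

Here $|\Phi|,|\tilde\Phi|\le1$ on $\overline{\mathbb H}$. Jensen's inequality, followed by the Poisson inequality at $i$, gives
$$\Phi(iy)\ge e^{-Cy}\quad(y\ge0),\qquad\int_{\mathbb R}\frac{\log(1/|\Phi(t)|)}{1+t^2}\,dt\le C, \tag{4}$$
and likewise for $\tilde\Phi$. We first bound a second difference of $\log(\tilde\Phi/\Phi)$ on the real axis. We then integrate it along the imaginary axis, where there are no zeros, and finally extend the bound to $\mathbb H$.

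**Step 1: the real axis.** Let
$$D_h(z)=\tilde\Phi(z+h)\tilde\Phi(z-h)\Phi(z)^2-\Phi(z+h)\Phi(z-h)\tilde\Phi(z)^2 .$$
Choose a continuous compactly supported $\omega_0\ge0$ with $\omega_0(0)>0$, $\int\omega_0>\ell$, and $\omega_0<\omega$ on the support of $\omega_0$. We claim that, for some $h_0\in(0,1)$,
$$|D_h(\Lambda s)|\le2e^{-N\omega_0(s)}\qquad(s\in\mathbb R,\ -h_0\le h\le h_0). \tag{5}$$
This is trivial outside the support of $\omega_0$. By compactness, it suffices to prove it near each point $s_0$ of the support.

Choose $t^0\in\mathbb R^p$ with $\sum_jt_j^0=s_0$ as follows. When $\omega=\mathbf 1_E$, require $\phi_j(t_j^0)\ne0$ for all $j$. In case (B), require $t_j^0\ne0$ for all $j$ and $\sum_jb_j|t_j^0|^r<1-\omega_0(s_0)$. Since $\delta_n=2Ne^{-N}$, inequality (2) provides $\epsilon>0$ such that
$$|G(t)|\le e^{-N(\omega_0(s_0)+\epsilon)}\qquad\text{whenever }|t-\Lambda t^0|_\infty\le(p+1)\epsilon\Lambda. \tag{6}$$

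Let $e_1,e_2$ be the first two basis vectors. For $|s-s_0|\le\epsilon$, $|h|\le\epsilon$ and $|v|\le\epsilon\Lambda$, put
$$t=\Lambda t^0+\Lambda(s-s_0)e_1+v\,(1-p,1,\dots,1),\qquad t'=t+he_1-he_2 .$$
Then $\sum_jt_j=\Lambda s$, and (6) applies at the four points $t$, $t'$, $t+he_1$ and $t-he_2$. Write $G=G_1-G_2$ for the two terms in the definition of $G$. Expanding gives
$$G_1(t+he_1)G_1(t-he_2)G_2(t)G_2(t')-G_2(t+he_1)G_2(t-he_2)G_1(t)G_1(t')=\Pi\,D_h(\Lambda s),$$
where $\Pi=\prod_j(\Phi\tilde\Phi)(t_j)\,(\Phi\tilde\Phi)(t_j')$. By (6), the left side has modulus at most $4e^{-N(\omega_0(s_0)+\epsilon)}$.

By (4), the average of $\log(1/|\Pi|)$ over $|v|\le\epsilon\Lambda$ is at most $C\Lambda$. So some $v$ gives $|\Pi|\ge e^{-C\Lambda}$. Since $\Lambda=o(N)$ and $\omega_0$ is continuous, (5) follows near $s_0$.

**Step 2: the imaginary axis.** Fix $\eta>0$ and $\ell_1,\ell_2$ such that $\ell<\ell_1<\ell_2<(1-\eta)\int\omega_0$. Let
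$$\mathcal H(y)=\frac1\pi\int\frac{y\,\omega_0(s)}{s^2+y^2}\,ds.$$
By (5), $|D_h(iy)|\le2e^{-N\mathcal H(y/\Lambda)}$ for real $|h|\le h_0$.

For $y\ge1$, the function $h\mapsto D_h(iy)$ is holomorphic and bounded by $2$ on the disc $|h|<h_0$. In each half-disc, the harmonic measure of the diameter tends to $1$ at the center. So $|D_h(iy)|\le2e^{-(1-\eta)N\mathcal H(y/\Lambda)}$ on a circle around $h=0$ whose radius depends only on $h_0$ and $\eta$.

Put $l(y)=\log(\tilde\Phi(iy)/\Phi(iy))$. Then $\partial_h^2D_h(iy)|_{h=0}=-2(\Phi\tilde\Phi)(iy)^2\,l''(y)$. Cauchy's estimate and (4) give
$$|l''(y)|\le C\exp\big(Cy-(1-\eta)N\mathcal H(y/\Lambda)\big)\qquad(y\ge1).$$

Proposition 1(b) and the Poisson inequality give $|\Delta|\le2e^{-c_3N}$, for some $c_3>0$, on the segment $[0,i]$ and on the disc $|z-i|\le1/2$. Hence $|l(1)|+|l'(1)|\le Ce^{-c_3N}$.

The function $\mathcal H$ is positive and continuous, with $\mathcal H(0+)=\omega_0(0)>0$ and $\pi y\mathcal H(y)\to\int\omega_0$ at infinity. We can therefore fix $a\ge1$ such that
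$$\frac{\ell_2}{\pi a}\le c_3,\qquad(1-\eta)\mathcal H(y)\ge\frac{\ell_2}{\pi\max(y,a)}\quad\text{for all }y>0.$$
Fix $A\ge4$ with $(1-6/\sqrt A)\ell_1\ge\ell$, and put $y_1=Aa\Lambda$ and $\kappa_1=\ell_1N\Lambda/\pi$.

Integrate $l''$ twice from $1$, and use $|\Delta(iy)|\le|l(y)|$. For $y\le y_1$, the resulting factor $C(1+y)^2e^{Cy}$ is $e^{o(N)}$, and it is absorbed by passing from $\ell_2$ to $\ell_1$. We obtain
$$\log\frac{|\Delta(iy)|}2\le-\frac{\kappa_1}{\max(y,a\Lambda)}\qquad(0<y\le y_1). \tag{7}$$

**Step 3: the half-plane.** Let $z$ lie in the first quadrant, with $|z|\le y_1$. The map $z\mapsto z^2$ shows that the harmonic measure of $[0,i|z|]$ at $z$, in that quadrant, is $\arg(z)/\pi$. By (7), and by symmetry for the second quadrant,
$$\log\frac{|\Delta(z)|}2\le-\frac{\kappa_1}{\pi y_1}\frac{\operatorname{Im}z}{|z|}=-cN\frac{\operatorname{Im}z}{|z|}\qquad(|z|\le y_1). \tag{8}$$

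For larger $|z|$, consider the subharmonic function
$$J(w)=\frac{y_1}{\kappa_1}\log\frac{|\Delta(-y_1/w)|}2+\operatorname{Im}w\qquad(w\in\mathbb H).$$
It satisfies $J(w)\le\operatorname{Im}w$. By (7), $J(iv)\le0$ for $1\le v\le A$, so $J\le1$ on $(0,iA]$.

In the upper unit half-disc, the harmonic measure of the arc at $\zeta$ is $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$, which is at most $2\operatorname{Im}\zeta$ for $|\zeta|\le1/2$. Apply this in each quarter-disc of radius $A$, with $\zeta=\pm w^2/A^2$. We get $J\le1+A\cdot2/A=3$ on the semicircle $|w|=\sqrt A$. Applying it again in the half-disc of radius $\sqrt A$ gives $J(w)\le6\operatorname{Im}w/\sqrt A$ for $|w|\le1$. By the choice of $A$,
$$\log\frac{|\Delta(z)|}2\le-\kappa\frac{\operatorname{Im}z}{|z|^2}\qquad(|z|\ge y_1).$$
Together with (8), this proves the proposition. ∎

### 7.6 Proof of Theorem 4

Fix $\eta\in(0,1)$, and let $\ell,\kappa,C_1$ be as in Proposition 2.

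**A kernel.** We need a real Schwartz function $k$, with integral $1$ and Fourier transform supported in $[-1,1]$, such that
$$\xi(v)=\int_{-\infty}^vk-\mathbf 1_{v\ge0}\qquad\text{satisfies}\qquad\|\xi\|_1\le\frac\pi2+\eta.$$
There is a real entire function of exponential type $\pi$ at $L_1$ distance $1$ from the sign function [Vaa85]. By scaling, for $b<1$ there is a function $K_*$ of type $b$ at distance $\pi/(2b)$ from $\mathbf 1_{v\ge0}$.

Let $K_0$ be the primitive, vanishing at $-\infty$, of a real Schwartz function with integral $1$ and spectrum in $[-b,b]$. Let $\varphi$ be a real Schwartz function with compact spectrum and $\varphi(0)=1$. For $b$ close to $1$ and $\epsilon$ small, the derivative of $K_0+(K_*-K_0)\varphi(\epsilon\,\cdot)$ is a suitable $k$. Write $k_T=Tk(T\,\cdot)$.

**A center.** Put $L=N^{1/q}$ and $L'=N^{1/(q-1)}$. For $x\ge0$, define
$$\frac1{T_0(x)}=(1+2\eta)^2\sqrt{\frac{x+\eta}\kappa}+9C_1\frac{x+\eta}N .$$
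Let $T(x)=T_0(x)$ on $[0,L]$ and $T(x)=\nu_0$ on $(L,L']$. On $[0,L]$ we have $N^c\le T(x)\le CN$. Set
$$\bar F(x)=(k_{T(x)}*F_\mu)(x)\qquad(0\le x\le L').$$

Let $\tilde\mu\in\mathcal N_n(\mu)$ and $H=F_{\tilde\mu}-F_\mu$. Then $H$ is supported in $[0,\infty)$, with $|H|\le1$, $\|H\|_1\le C$ and $\mathcal F[H](z)=i\Delta(z)/z$. We claim that
$$\sup_{0\le x\le L'}|(k_{T(x)}*H)(x)|=O(N^{-\infty}). \tag{9}$$
For $x>L$, this follows from the bound $|\mathcal F[H](t)|\le\min(C,n^{-c_0}/|t|)$ on $[-\nu_0,\nu_0]$.

For $x\le L$, write $T=T(x)$, $R=x+\eta$ and $y=B\log N/R$, with $B\ge1$ constant. If $z=u+iy$ with $|u|\le(1+\eta)T$, then $|z|\le(1+2\eta)T$. Let $\vartheta=(1+2\eta)^2T\sqrt{R/\kappa}$, so that $1-\vartheta=9C_1RT/N$. Then
$$R\Big(\frac{|z|^2}\kappa+\frac{C_1|z|}N\Big)\le\frac{\vartheta^2}{(1+2\eta)^2}+\frac{(1+2\eta)(1-\vartheta)}9\le\frac1{1+2\eta}.$$
Proposition 2 gives $|\mathcal F[H](z)|\le2Ne^{-(1+2\eta)Ry}$. By Lemma 1 with $D=\eta T$,
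$$\sup_{|t|\le T}|\mathcal F[\chi_RH](t)|\le C_m\big(N^{1-\eta B}+N^{(1+\eta)B}(\eta^2T)^{-m}\big).$$
Since $B$ and $m$ are arbitrary, $k_T*(\chi_RH)=O(N^{-\infty})$. The function $(1-\chi_R)H$ vanishes on $(-\infty,x+\eta]$, so it contributes at most $\int_{|v|\ge\eta T}|k|=O(N^{-\infty})$ at $x$. This proves (9).

**The bias.** We have
$$(k_T*F_{\tilde\mu})(x)-F_{\tilde\mu}(x)=\int\xi(T(x-x'))\,d\tilde\mu(x').$$
Fix $x'\ge0$, and integrate $|\xi(T(x)(x-x'))|$ over $x\in[0,L']$ in three parts.

- Suppose $x\le L$ and $|x-x'|\le\eta^2$. Since $|T_0'|\le T_0/\eta$, the derivative of $x\mapsto T_0(x)(x-x')$ is at least $(1-\eta)e^{-\eta}T_0(x')$. This part is at most $e^\eta\|\xi\|_1/((1-\eta)T_0(x'))$.
- The rest of $[0,L]$ contributes $O(N^{-\infty})$.
- The interval $(L,L']$ contributes at most $C\mathbf 1_{x'\ge L/2}+O(N^{-\infty})$.

The moment bound gives $\tilde\mu([L/2,\infty))\le C/N$ and $\int_{L'}^\infty(1-F_{\tilde\mu})\le C/N$.

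Truncate $\bar F$ to $[0,1]$ and take its nondecreasing rearrangement on $[0,L']$. Neither operation increases the $L_1[0,L']$ distance to a distribution function. This defines a law $\bar\mu$ on $[0,L']$, which does not depend on $\tilde\mu$. By (9) and the bounds above,
$$W_1(\bar\mu,\tilde\mu)\le\frac{e^\eta(1+2\eta)^2(\pi/2+\eta)}{(1-\eta)\sqrt\kappa}\int\sqrt{x+\eta}\,d\tilde\mu(x)+\frac CN$$
for all $\tilde\mu\in\mathcal N_n(\mu)$, including $\mu$ itself.

In particular, $W_1(\mu,\tilde\mu)\to0$ uniformly, so the integral is at most $\int\sqrt x\,d\mu+\sqrt\eta+o(1)$. Also, $1/N=o(\kappa^{-1/2})$. Apply Proposition 1(a), then let $\eta\to0$ and let $\ell$ increase to the required value. ∎

### 7.7 Proof of Theorem 5

Fix $\eta\in(0,1)$ and $\vartheta>1$. Choose an even $\omega_1\in C_c^\infty(\mathbb R)$ such that
$$\omega_1\ge\vartheta\mathbf 1_E\ \text{ in case (A)},\qquad\omega_1(s)\ge\big(\vartheta-(1-\eta)^2\bar b|s|^r\big)_+\ \text{ in case (B)}.$$
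In both cases,
$$e^{-N\omega_1(s/\Lambda)}\,\tau(s)^{1-\eta}\le Ce^{-\vartheta N}\qquad(s\in\mathbb R). \tag{10}$$
Put $\kappa=\pi^{-1}N\Lambda\int\omega_1$. As $\eta\to0$ and $\vartheta\to1$, we can make $\int\omega_1$ tend to $\int\omega$. In case (A), this uses $|\partial E|=0$.

**Two signals.** Let $\mu_*\in\mathcal U$. Approximate $\mu_*$ by a finitely supported law on $(0,\infty)$ whose moment of order $q$ is less than $S$. Smooth its atoms and add a small Pareto component. This gives a density in $\mathcal U$ of the form
$$f_0=\sum_{i=1}^Ia_i+c_4(1+x)^{-q-2}\mathbf 1_{x\ge0},\qquad c_4>0,\qquad\int x^qf_0<S,$$
where the $a_i\ge0$ are smooth, with disjoint compact supports in $(0,\infty)$. With $x_i=\min\operatorname{supp}a_i$, we can also require
$$\sum_i\sqrt{x_i}\int a_i\ge\int\sqrt x\,d\mu_*-\eta .$$

Let $P$ be a Fejér mean of the periodic function equal to $\pi-\theta$ on $(0,2\pi)$. It is a trigonometric polynomial with mean zero and $P'\ge-1$. If its degree is large enough, the average of $|P(\theta)-P(\theta+\pi)|$ is at least $\pi-\eta$. Set
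$$\lambda_i=\sqrt{(1+2\eta)\kappa/x_i},\qquad\lambda_i'=(1+\eta)\lambda_i,\qquad H_{i,\pm}(x)=\frac1{\lambda_i'}\frac d{dx}\Big[a_i(x)P\big(\lambda_i'x\pm\tfrac\pi2\big)\Big].$$
Up to negligible terms, the spectrum of $H_{i,\pm}$ lies near finitely many nonzero multiples of $\lambda_i'$. Lemma 2 therefore applies with $(\lambda,x_0)=(\lambda_i,x_i)$. Let
$$f_\pm=f_0+\sum_i\tilde H_{i,\pm}.$$

We have $a_i+H_{i,\pm}\ge-C/\lambda_i$ on the support of $a_i$. The Pareto component absorbs this error and the negligible ones, so $f_\pm$ are densities on $[0,\infty)$. Their moments of order $q$ converge to that of $f_0$, and they converge to $f_0$ in $W_1$. Hence $f_\pm\in\mathcal U$ for $n$ large.

Each $\tilde H_{i,\pm}-H_{i,\pm}$ is negligible and has integral zero, so its primitive is negligible. Averaging the periodic factor, we get
$$W_1(f_+,f_-)\ge\frac{(\pi-\eta)\big(\int\sqrt x\,d\mu_*-\eta\big)-o(1)}{(1+\eta)\sqrt{(1+2\eta)\kappa}}. \tag{11}$$

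**Distance between the observations.** Let $g$ be the difference of the two densities of $Y$ under the noise $\mathbb Q$. Lemma 2 gives $|\mathcal F[f_+-f_-](s)|\le N^Ce^{-N\omega_1(s/\Lambda)}$. The function $\prod_j|\phi_j(t_j)|^{2\eta}$ is integrable. By (10) and Plancherel's formula,
$$\|g\|_2\le CN^Cn^{-\vartheta/2}. \tag{12}$$
If the total variation distance between the laws of the two samples tends to $0$, the triangle inequality bounds the minimax risk from below by $(\frac12-o(1))W_1(f_+,f_-)$.

*Proof of (i).* Take $\vartheta=2p+6$. Splitting at $\|y\|=n^2$ and using the first moment of $Y$ gives
$$\|g\|_1\le Cn^p\|g\|_2+Cn^{-2}=o(1/n).$$
Apply (11) with $\mu_*\ne\delta_0$ and $\eta$ small.

*Proof of (ii).* The function $g$ is uniformly bounded, $f_+-f_-$ is moderate, and $\mathbb Q$ has all moments. So, for every $m$, the integral $\int g^2(1+\|y\|)^m$ is bounded by a power of $N$. By Hölder's inequality and (12), for every $\vartheta>1$,
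$$\int g(y)^2\prod_j(1+|y_j|)^{10}\,dy=o(1/n).$$

Since $\mathsf t(y-x)\le C(1+|x|)^4\,\mathsf t(y)$, the Cauchy–Schwarz inequality gives $|h*\mathsf t|\le C\,\mathsf t\,\|(1+|x|)^5h\|_2$ for any $h$. The operator $h\mapsto(1-\epsilon)h+\epsilon\,h*\mathsf t$ is therefore bounded from $L_2((1+|x|)^{10}dx)$ to $L_2(dx/\mathsf t)$.

Applying this operator to $g$ in each coordinate produces the difference of the two densities of $Y$ under $\mathbb Q^\epsilon$. By tightness, each of these densities is at least $c\prod_j\mathsf t(y_j)$. Their $\chi^2$ divergence is thus $o(1/n)$, and the two-point bound applies.

In (11), let $\eta\to0$, $\vartheta\to1$ and $\int\omega_1\to\int\omega$, and take the supremum over $\mu_*\in\mathcal U$. This gives the lower bound in (ii). The upper bound is Theorem 4 applied to $\mathbb Q^\epsilon$. ∎
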